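# The cost of the exact fit, and the order of the units, in clusterwise regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clusterwise least-squares fit of $m$ units can be computed exactly by a depth-first search over the labels. The repetitive bound, which adds the optimal cost of the units not yet labelled, has been found to slow this search down on small subsamples. We ask what it is worth as $m$ grows. The numbers of groups and covariates are fixed. The units are independent draws from a bounded density with bounded covariates and at most Gaussian tails, and the population fit is unique and nondegenerate. The plain search is then exponential in $m$ in every order of the units. With overlapping groups in random order, the logarithm of the size of the repetitive search has, in probability, exact order $\sqrt m$ when the lines do not meet and $\sqrt{m\log m}$ when two of them cross within the data. After a reordering that balances the gradients of a pilot fit, this logarithm is $O_P(\log^2m)$, and it is $O_P(\log m)$ for a bounded response and lines that do not meet. One further pruning test gives an algorithm that is exact on every data set and, under the assumptions above, uses $m^{2+o(1)}$ arithmetic operations with probability tending to one.

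## 1 Introduction

Clusterwise linear regression describes units $u_i=(x_i,y_i)$ by $K\ge2$ lines with unknown memberships,

$$y_i=x_i^\top\theta^0_{z_i}+\sigma_{z_i}e_i,\qquad z_i\in\{1,\dots,K\}.\tag{1}$$

The first coordinate of $x_i\in\mathbb R^d$ is one, and a *line* is a hyperplane when $d>2$. The least-squares fit of $m$ units (Späth 1979) solves

$$\min_{z\in\{1,\dots,K\}^m}\ \min_{\theta\in\mathbb R^{Kd}}\ \sum_{i=1}^m(y_i-x_i^\top\theta_{z_i})^2.\tag{2}$$

The exact-subsample flagging procedure (ESF) of Orujov (2026) solves (2) on many random subsamples. Their size must be about $(d+1)/\pi_{\min}$, where $\pi_{\min}$ is the smallest group proportion, so the growth of the cost with $m$ limits how small a group the subsamples can represent. ESF uses a plain depth-first branch and bound. Orujov also tried the stronger *repetitive* bound of Brusco (2006), and found no size at which it saved time. Does it ever pay, and by how much? Since the subsamples are random, this is a question about the typical search tree.

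The bound goes back to Koontz et al. (1975) and Diehr (1985), and a like scheme is known as Russian doll search (Verfaillie et al. 1996). Brusco (2006), for $K$-means, and Carbonneau et al. (2012), for clusterwise regression, combine it with heuristic orderings of the units and judge these by experiment. Croella et al. (2025) decompose the gap of the underlying bound for $K$-means and characterise when it vanishes. We know of no result on the growth of the repetitive tree on random data. A different approach, the enumeration of all labellings that $K$ lines can induce, solves (2) by examining $O(m^{2dK(K-1)})$ labellings for data in general position (Lauer 2016).

This paper answers the question and makes two proposals. Throughout, $K$ and $d$ are fixed and the units are independent draws from a regular law, in the sense of assumptions (A1) and (A2) of Section 3. There are four contributions.

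(i) The plain search is exponential in $m$, whatever the order of the units (Proposition 1).

(ii) With overlapping groups in random order, the repetitive search keeps $\exp\{\Theta(\sqrt m)\}$ nodes in probability if the lines do not meet, and $\exp\{\Theta(\sqrt{m\log m})\}$ if two of them cross within the data (Proposition 2). The bound therefore pays eventually, but it leaves the search superpolynomial.

(iii) The first proposal, a *balanced order*, makes the same search quasi-polynomial in probability, and polynomial for a bounded response and lines that do not meet (Proposition 3).

(iv) The second proposal, a *nearest-line test* on a few ambiguous units, brings the whole cost down to $O(m^2\log^{6Kd}m)$ operations with probability tending to one (Proposition 4). The power of $m$ no longer depends on $K$ or $d$.

Assumptions (A1) and (A2) hold in model (1) with Gaussian errors, bounded covariates with a bounded density, and small enough noise (Proposition 5). The results are asymptotic and do not contradict the timings of Orujov (2026). All proofs are in the Supplement that follows Section 4.

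## 2 The repetitive search and the balanced order

### 2.1 Two searches

Put the units in an order $u_1,\dots,u_m$. For an interval $I$ of positions and a labelling $z$ of its units, let

$$Q_I(z)=\min_\theta\sum_{i\in I}(y_i-x_i^\top\theta_{z_i})^2,\qquad V_n=\min_zQ_{(0,n]}(z),\qquad V_0=0.$$

Every extension to $(0,n]$ of a labelling $z$ of $(j,n]$ costs at least $Q_{(j,n]}(z)+V_j$. Algorithm 1 uses this to compute $V_1,\dots,V_m$ in turn.

**Algorithm 1** (the repetitive search). For $n=1,\dots,m$, run *pass* $n$:

1. Take as incumbent the optimal labelling of pass $n-1$, extended by the best label for $u_n$. Let $U$ be the cost of the incumbent.
2. Label $u_n,u_{n-1},\dots,u_1$ depth first, trying the labels in any order. A node at *level* $j$ is a labelling $z$ of $(j,n]$. Prune it if $Q_{(j,n]}(z)+V_j>U$, and otherwise *keep* it. A complete labelling of cost below $U$ becomes the incumbent.
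3. Set $V_n=U$.

The *plain search* is the last pass alone, with zero in place of $V_j$ and any starting incumbent. We write $N$ for the total number of kept nodes. At most $K(N+m)$ nodes are generated, and each costs $O(1)$ operations if the cross-products of the groups are updated. Removing the symmetry of the labels would divide $N$ by at most $K!$.

### 2.2 What does the bound lose?

Write $r_k(\theta)=y-x^\top\theta_k$ and $\ell(\theta,u)=\min_kr_k(\theta)^2$. A fit $\vartheta$ attaches three quantities to a unit:

- its nearest line $\zeta$, the smallest index being taken in a tie;
- its *gradient* $g\in\mathbb R^{Kd}$, which is $-2r_\zeta(\vartheta)x$ in block $\zeta$ and zero elsewhere;
- its *margin* $\mu=\min\{1,\ \min_{k\ne\zeta}r_k(\vartheta)^2-r_\zeta(\vartheta)^2\}$.

Let $S_j=g_1+\dots+g_j$, and suppose $|x|\le X$. Moving $\vartheta$ by $-S_j/(2X^2j)$ with the labels fixed gives

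$$V_j\le Q_{(0,j]}(\zeta)\le\sum_{i\le j}\ell(\vartheta,u_i)-\frac{|S_j|^2}{4X^2j}.\tag{3}$$

This suggests the rates proved below. At the optimal fit, the last term is slack that the search can spend on wrong labels, and in random order it is of order one. About $mt$ units have a margin below $t$, so the slack pays for every relabelling of about $\sqrt m$ of them. A margin is a product $|r_k-r_\zeta|\,|r_k+r_\zeta|$, and near a crossing both factors are small. The count $mt$ then becomes $mt\log(1/t)$.

### 2.3 Balancing the order

Algorithm 2 keeps the partial sums $S_j$ small while leaving every long interval of positions representative of the sample. It uses the Gram–Schmidt walk (Bansal et al. 2019, Theorem 1.3 of the arXiv version). For vectors $v_p$ of norm at most one, the walk returns random signs $\omega_p$ with

$$\mathbb E\exp\Bigl(\xi^\top\sum_p\omega_pv_p\Bigr)\le\exp(20|\xi|^2)\qquad\text{for all }\xi.\tag{4}$$

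For $n$ vectors of the form used below, the version of Harshaw et al. (2024) satisfies (4) and takes $O(n^2)$ operations.

**Algorithm 2** (the balanced order).

1. Solve (2) on $\lceil\log_Km\rceil$ random units by enumeration. From this fit, alternate nearest-line labelling and least squares on all units until $|S_m|\le1$. Call the result the *pilot* $\vartheta$, and compute the $g_i$ and $\mu_i$ from it.
2. Assign all units to the block of positions $(0,m]$. Split the blocks independently, as follows, until each has one position.
   - In a block of odd size, send a uniformly chosen unit to the last position. The other units and positions form a block.
   - In a block of even size, pair the units arbitrarily. For a pair $p=(i,i')$ put $v_p=2^{-1/2}(\mathbf e_p,(g_i-g_{i'})/G)$, where $\mathbf e_p$ is a coordinate vector and $G$ is the largest $|g_i-g_{i'}|$ (one, if all vanish). Run the walk. If $\omega_p=1$, send $i$ to the first half of the block and $i'$ to the second; otherwise do the reverse.

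### 2.4 The nearest-line test

In pass $n$, call *ambiguous* the units at the positions

$$T_n=\{i\le n:\ \mu_i\min(i,n+1-i)\le\log^4m\}.$$

The test prunes a node unless the labels that it has given to ambiguous units are the nearest-line labels of some $\theta$. The nearest-line labelling of an optimal $\theta$ passes both the test and the bound. The search therefore remains exact on every data set, however poor the pilot.

The nearest-line labels on $T_n$ are determined by the signs of the affine functions $r_k(\theta)\pm r_l(\theta)$. These define an arrangement of $O(|T_n|)$ hyperplanes in $\mathbb R^{Kd}$, which has $O(|T_n|^{Kd})$ faces and can be built in as many operations (Edelsbrunner et al. 1986). The allowed labellings are listed once per pass and stored in a prefix tree, so the test costs $O(1)$ per node.

*Relation to earlier work.* The closest antecedent of the balanced order is Croella et al. (2025), who strengthen a lower bound for $K$-means by splitting the data into subsets with matching centroids. Orders built by vector balancing are used in herding (Harvey and Samadi 2014) and in stochastic gradient descent (Lu et al. 2022). The description of the labels by signs is due to Lauer (2016), and Meng et al. (2026) combine arrangements with branch and bound for least trimmed squares. Bounding a tree by the number of solutions of a knapsack inequality is an idea of Dey et al. (2023) and Borst et al. (2023) for random integer programmes. Here that inequality has to be proved at every level of every pass, for lines that are refitted at each node.

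## 3 Theoretical results

The units are independent with law $P$, and $L(\theta)=\mathbb E\,\ell(\theta,u)$. Model (1) need not hold.

**(A1)** The covariates other than the intercept, together with $y$, have a joint density bounded by $C\exp(-y^2/C)$ for some $C$, and $x$ lies in a compact set $\mathcal X$.

**(A2)** $L$ has a minimiser $\theta^*$, unique up to relabelling, and is strongly convex in a neighbourhood of it.

Assumption (A2) corresponds to the conditions of Pollard (1982) for $K$-means. We say that the lines *cross* if $x^\top\theta^*_k=x^\top\theta^*_l$ for some $k\ne l$ and $x\in\mathcal X$. Put

$$\Lambda=\log m\ \text{ if the lines cross},\qquad\Lambda=1\ \text{ otherwise}.$$

The lower bound for the repetitive search needs the groups to overlap, in the following sense.

**(A3)** There is a point $u_0$ at which exactly two lines of $\theta^*$ are nearest and around which the density is bounded away from zero. If the lines cross, $u_0$ can be taken on both of these lines.

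*The plain search.*

**Proposition 1.** *Under (A1) there is $\alpha>0$ such that, with probability tending to one, the plain search has $N\ge K^{\lfloor\alpha m\rfloor}$ for every order and every starting incumbent.*

*Random order.* This is the order in which a random subsample arrives.

**Proposition 2.** *Under (A1) and (A2), Algorithm 1 in uniformly random order has $\log N=O_P(\sqrt{m\Lambda})$. If (A3) also holds, then for every $\epsilon>0$ there are $0<c<C$ such that, for all large $m$,*

$$\Pr\{c\sqrt{m\Lambda}\le\log N\le C\sqrt{m\Lambda}\}\ge1-\epsilon.$$

*The lower bound holds for the last pass alone, even if it starts from the optimal labelling.*

A better incumbent therefore cannot improve these rates. A better order can.

*The balanced order.*

**Proposition 3.** *Under (A1) and (A2), Algorithm 1 in the order of Algorithm 2 has $\log N=O_P(\log^2m)$. If $y$ is bounded, then $\log N=O_P(\sqrt\Lambda\log m)$.*

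Thus, for a bounded response and lines that do not cross, each $\epsilon>0$ has an exponent $C$ such that $N\le m^C$ with probability at least $1-\epsilon$. The exponent may depend on $P$ and $\epsilon$. The test removes this dependence, and also covers crossing lines and Gaussian tails.

*The nearest-line test.*

**Proposition 4.** *Run Algorithm 2, and then Algorithm 1 with the nearest-line test. The output solves (2) for every data set. Under (A1) and (A2) there is $C$ such that, with probability tending to one, the whole computation takes at most $Cm^2\log^{6Kd}m$ arithmetic operations.*

*The assumptions in the regression model.*

**Proposition 5.** *In model (1), let the label, the covariates and the error be independent. Let the $\theta^0_k$ be distinct, let every group have positive probability, and let the covariates have a bounded density on a compact set. Let $\sigma_k=\sigma s_k$ with fixed $s_k>0$, and let the error density be at most $\exp(-t^2/2)$. There are $\sigma_0>0$ and $C$, not depending on the error density, such that for $0<\sigma\le\sigma_0$ assumptions (A1) and (A2) hold and, after relabelling, $|\theta^*-\theta^0|\le C\sigma$.*

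Take one uniform covariate, normal errors and small $\sigma$. Parallel lines then satisfy all three assumptions with $\Lambda=1$, and two lines that cross inside the range of the covariate satisfy them with $\Lambda=\log m$. These are the two main geometries simulated by Orujov (2026). Parallel lines with normal errors truncated far enough out give an example in which reordering alone takes $\log N$ from order $\sqrt m$ to $O_P(\log m)$.

## 4 Discussion

Under the assumptions of Section 3, the repetitive bound reduces the exponent of the search from $m$ to about $\sqrt m$. What remains is caused by the random fluctuation of the partial sums of the gradients, which a pilot fit allows one to remove. In random order, crossing lines are harder than parallel ones by a factor $\sqrt{\log m}$ in the exponent.

The results have four limits. First, we have run no experiments and do not know the size at which either proposal starts to save time; the logarithmic factor in Proposition 4 is very large, and nothing here argues against the plain search on a dozen units. Second, we treat (2) as it stands, without the requirement of $d+1$ units per group that ESF adds. Third, (A1) excludes a group without noise, and we have verified (A2) only for small noise. Fourth, Proposition 3 is an upper bound. We do not know whether some order makes Algorithm 1 polynomial for crossing lines without the test.

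## Supplement: proofs

Constants $c,C>0$ do not depend on $m$ and may change from line to line. We write $Pf$ for an expectation, $P_mf$ for the sample mean, $f(I)=\sum_{i\in I}f(u_i)$ and $L^*=L(\theta^*)$. The functions $\zeta,g,\mu$ and $\ell=\ell(\vartheta,\cdot)$ refer to a fit $\vartheta$, and $\theta^*$ is labelled so as to be nearest to $\vartheta$.

Put $Y=1$ if $y$ is bounded and $Y=\sqrt{\log m}$ otherwise. By (A1), with probability tending to one $1+|y_i|\le CY$ for all $i$. We work on this event.

### S1 The population and the sample

For $v\ne0$ and $t>0$,

$$P\bigl[(1+|y|)\,1\{|x^\top v|\le t|v|\}\bigr]\le Ct.\tag{5}$$

Indeed, either the slope part of $v$ has norm at least $c|v|$, and the event is a slab of width $Ct$, or $|x^\top v|\ge|v|/2$ on $\mathcal X$.

Under (A2), fewer than $K$ lines cannot attain $L^*$, since arbitrary lines could then be added. Hence the lines of $\theta^*$ are distinct, and each is strictly nearest with positive probability.

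For $h\in\mathbb R^{Kd}$ and $0\le\eta\le\frac12$, define $q_h=(x^\top h_\zeta)^2$ and

$$\kappa_h^\eta=\max_k\bigl\{r_\zeta(\vartheta+h)^2-r_k(\vartheta+h)^2+\eta\,[r_k(\vartheta)^2-r_\zeta(\vartheta)^2]\bigr\}\ge0.$$

For every label $k$,

$$r_k(\vartheta+h)^2\ge\ell+g^\top h+q_h-\kappa_h^\eta+\eta\mu\,1\{k\ne\zeta\},\tag{6}$$

and $\ell(\vartheta+h,\cdot)=\ell+g^\top h+q_h-\kappa^0_h$.

**Lemma 1.** *Under (A1) and (A2) there are $\rho\in(0,1]$ and $\eta\in(0,\frac12]$ such that (a) to (c) hold uniformly in $|\vartheta-\theta^*|\le\rho$, with $\kappa_h=\kappa_h^\eta$.*

*(a) For $0<t\le1$, $P(\mu\le t)\le Ct$ if the lines do not cross, and $P(\mu\le t)\le Ct\log(2/t)$ if they do. Under (A3) the reverse inequalities hold with $c$ in place of $C$.*

*(b) $\kappa_0=0$, and $|\kappa_h-\kappa_{h'}|\le|h-h'|H_t$ for $|h|,|h'|\le t\le1$, where*

$$H_t=C(1+|y|)\,1\Bigl\{\min_{k\ne l,\,\pm}|r_k(\vartheta)\pm r_l(\vartheta)|\le8Xt\Bigr\},\qquad PH_t\le Ct.$$

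*(c) $Pq_h-P\kappa_h\ge c|h|^2$ for $|h|\le\rho$.*

*(d) For each $\rho'>0$ there are $M,c'>0$ such that $P\min\{\ell(\theta,\cdot),M\}\ge L^*+c'$ whenever $\theta$ is at distance at least $\rho'$ from all relabellings of $\theta^*$.*

*Proof.* For two lines $k,l$ of $\vartheta$, write $a=r_k-r_l$ and $b=r_k+r_l$. Then $r_k^2-r_l^2=ab$, and $a=x^\top(\vartheta_l-\vartheta_k)$ with $|\vartheta_l-\vartheta_k|\ge c$.

(a) For fixed $x$, the condition $|ab|\le t$ confines $y$ to an interval of length $t/|a|$. So $P(|ab|\le t)\le C\int_{\mathcal X}\min(1,t/|a|)$. Without a crossing, $|a|\ge c$. In general $\{|a|\le s\}$ has measure at most $Cs$, which gives $Ct\log(2/t)$.

For the reverse inequalities, let $k,l$ be the lines in (A3). For small $\rho$ they are the two nearest lines on a fixed neighbourhood of $u_0$, and $\mu\le|ab|$ there. Without a crossing, $b(u_0)=0$ at $\theta^*$, so $\{|b|\le ct\}$ has probability at least $ct$ within the neighbourhood. With a crossing, $(a,b)$ is an affine function of $u$ of rank two that vanishes at $u_0$ when $\vartheta=\theta^*$. For small $\rho$, the neighbourhood therefore contributes to $(a,b)$ a density bounded below on a fixed square about the origin. The part of that square where $|ab|\le t$ has area at least $ct\log(2/t)$.

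(b) Take any $\eta\le\frac12$ and $l=\zeta$. Term $k$ of $\kappa_h^\eta$ is $-a'b'+\eta ab$, where $ab\ge0$ and $a',b'$ are the values at $\vartheta+h$. So $\kappa^\eta_0=0$. Since $|a'-a|,|b'-b|\le2Xt$, the condition $\min(|a|,|b|)>8Xt$ gives $a'b'\ge\frac9{16}ab$, and the term is not positive. Thus $\kappa^\eta_h$ vanishes for all $|h|\le t$ outside the event in $H_t$. On that event each term is Lipschitz in $h$ with constant $C(1+|y|)$. The bound on $PH_t$ follows from (5) for $a$, and from (A1) for $b$.

(c) By the proof of (b), $P\kappa_h^0=O(|h|^2)$, so $Pg=\nabla L(\vartheta)$. Strong convexity gives $Pq_h-P\kappa^0_h\ge2c|h|^2$ for small $\rho$. Since $\kappa_h^\eta$ is convex in $\eta$,

$$P\kappa_h^\eta\le P\kappa_h^0+2\eta P\kappa_h^{1/2}\le P\kappa^0_h+C\eta|h|^2.$$

Choose $\eta$ small.

(d) Otherwise there are $\theta^{(n)}$, at distance at least $\rho'$, with $P\min\{\ell(\theta^{(n)},\cdot),n\}\le L^*+1/n$. Along a subsequence each line converges or diverges. By (5), the residuals from a divergent line tend to infinity in probability. By Fatou's lemma, the limits of the convergent lines have risk at most $L^*$. This contradicts (A2). ∎

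Let $\mathcal A$ be the class of sets of units defined by Boolean combinations of a fixed, sufficiently large number of quadratic inequalities. It contains the level sets of all the functions to which we apply it, since these are piecewise quadratic with a bounded number of pieces. It is a Vapnik–Chervonenkis class. The relative deviation inequalities for such classes (Boucheron et al. 2005, Theorem 5.1) imply that, for each $\delta\in(0,1)$, with probability tending to one,

$$|P_mA-PA|\le\delta\,PA+C\frac{\log m}m\qquad\text{for all }A\in\mathcal A.\tag{7}$$

From here on constants may depend on $\delta$, except for $C_0$.

By (7) and Lemma 1(d), fits with $P_m\ell(\theta,\cdot)\le L^*+o_P(1)$ converge in probability to $\theta^*$, up to relabelling. This applies to the exact fit $\hat\theta$, because $P_m\ell(\hat\theta,\cdot)\le P_m\ell(\theta^*,\cdot)$.

### S2 The cost of a labelling of an interval

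In Sections S2 and S3 we assume (A1) and (A2). The fit $\vartheta$ converges to $\theta^*$ in probability and is chosen before the order.

Call a random order *spread* if, given the sample and $\vartheta$,

$$\mathbb E\exp\{\lambda f(I)\}\le\exp\{(\lambda+160\lambda^2)|I|P_mf\}\tag{8}$$

for every interval $I$, every $f$ with values in $[0,1]$ on the sample, and $0\le\lambda\le1/160$. We assume in these two sections that the order is spread. Taking $\lambda=\delta/160$ gives

$$\Pr\{f(I)>(1+\delta)|I|P_mf+v\}\le\exp(-\delta v/160).\tag{9}$$

There are at most $m^2$ intervals, and $\mathcal A$ cuts out polynomially many subsets of the sample. Apply (9) to their indicators with $v=C\log m$, use (7), and integrate over level sets. With probability tending to one,

$$f(I)\le(1+3\delta)|I|Pf+C\max_if(u_i)\log m\tag{10}$$

for all $I$ and all $f\ge0$ with level sets in $\mathcal A$.

The polynomial bound needs a smaller error on the intervals $(0,m_r]$, where $m_r=\lfloor2^{-r}m\rfloor$ and $0\le r\le\log_2m$.

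**Lemma 2.** *There are random variables $R_I\ge1$ with $\max_IR_I=O_P(\log m)$ and $\sum_rR_{(0,m_r]}=O_P(\log m)$ such that, on the event (7),*

$$\#\{i\in I:\mu_i\le t\}\le C(\Lambda|I|t+R_I)\qquad(t>0),\tag{11}$$

$$\kappa_h(I)\le|I|\bigl(P\kappa_h+C_0\delta|h|^2\bigr)+CYR_I\Bigl(|h|+\frac Y{|I|}\Bigr)\qquad(|h|\le\rho,\ |I|\ge Y).\tag{12}$$

*Proof.* Fix $I$, and let $t$ run over $1,\frac12,\frac14,\dots$. Consider two families of functions $f$, each with an allowance $v_f$.

- For $t\ge1/(\Lambda|I|)$, take $f=1\{\mu\le t\}$ and $v_f=\Lambda|I|t$.
- For $t\ge Y/|I|$, let $h'$ run over a $\delta t$-net of the ball of radius $t$, with at most $(3/\delta)^{Kd}$ points. Take $f=(\kappa_{h'}+\delta tH_t)/(C_1Yt)$ and $v_f=\delta|I|t/(C_1Y)$, with $C_1$ so large that $f\le1$ on the sample.

Let $W_I=\max_f\{f(I)-(1+\delta)|I|P_mf-v_f\}_+$. In each family the allowances start at a positive constant or more and double from one scale to the next. So (9) gives $\Pr(W_I>w)\le C\exp(-cw)$. Put $R_I=1+W_I+|I|(\log m)/m$. A union bound controls the maximum, and taking expectations controls the sum.

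On (7), each $f$ satisfies $f(I)\le(1+3\delta)|I|Pf+v_f+CR_I$. Lemma 1(a) gives $P(\mu\le t)\le C\Lambda t+C(\log m)/m$. Rounding $t$ up to an available scale proves (11), which is trivial for $t>1$.

For (12), take the smallest scale $t\ge\max(|h|,Y/|I|)$ and the net point $h'$ nearest to $h$. By Lemma 1(b),

$$\kappa_h\le\kappa_{h'}+\delta tH_t\le\kappa_h+2\delta tH_t,\qquad P\kappa_h\le tPH_t\le C_0t^2.$$

Hence $\kappa_h(I)\le|I|(P\kappa_h+C_0\delta t^2)+CYtR_I$, after enlarging $C_0$. Finally use $t\le2(|h|+Y/|I|)$. ∎

Let $t_0=\lceil C_2Y^2\log m\rceil$ with $C_2$ large. Define

$$b_I=|g(I)|+YR_I,\qquad D_I(z)=\min_\pi\sum_{i\in I}\mu_i\,1\{\pi(z_i)\ne\zeta_i\},$$

the minimum being over permutations of the labels.

**Lemma 3.** *With probability tending to one, for all intervals with $|I|\ge t_0$ and all labellings $z$,*

$$Q_I(z)\ge\ell(I)+cD_I(z)-Cb_I^2/|I|,\tag{13}$$

*and every exact fit of the units in $I$ lies, after relabelling, within $Cb_I/|I|$ of $\vartheta$.*

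*Proof.* Let $\theta$ attain $Q_I(z)$. Suppose first that $\theta$ is farther than $\rho$ from every relabelling of $\vartheta$. Take $M,c'$ from Lemma 1(d) with $\rho'=\rho/2$. Apply (10) to $M-\min\{\ell(\theta,\cdot),M\}$ and to $\ell$:

$$Q_I(z)\ge|I|(L^*+c'-3\delta M)-CM\log m,$$

$$\ell(I)\le(1+3\delta)|I|L(\vartheta)+CY^2\log m.$$

Choose $\delta$ small and then $C_2$ large. For $\vartheta$ in a small fixed ball about $\theta^*$, we obtain $Q_I(z)\ge\ell(I)+c'|I|/2$. This gives (13), since $D_I\le|I|$. It also shows that $\theta$ is not an exact fit.

Otherwise relabel $\theta$ and $z$ so that $\theta=\vartheta+h$ with $|h|\le\rho$. Applied to $X^2|h|^2-q_h$, (10) gives

$$q_h(I)\ge|I|Pq_h-(3\delta|I|+C\log m)X^2|h|^2.$$

Sum (6) over $I$, and use (12) and Lemma 1(c). For $\delta$ small and $C_2$ large,

$$Q_I(z)\ge\ell(I)+\eta D_I(z)+c|I||h|^2-Cb_I|h|-Cb_I^2/|I|.$$

Minimising over $|h|$ gives (13). For an exact fit the left side is at most $\ell(I)$, so $|h|\le Cb_I/|I|$. ∎

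For $I=(0,m]$ the order plays no part: $W_I=0$, and (10) follows from (7). On the event (7), inequality (13) therefore gives

$$\ell((0,m])-V_m\le C(|S_m|+Y\log m)^2/m\tag{14}$$

simultaneously for all $\vartheta$ in a small fixed ball about $\theta^*$.

### S3 Counting the nodes

Put $B=\max_Ib_I$ and $\Gamma=\max_j|S_j|+\sum_r|S_{m_r}|$.

**Lemma 4.** *With probability tending to one, in every pass $n$, every node $z$ kept at a level $j\in[t_0,n-t_0]$ satisfies*

$$D_{(j,n]}(z)\le\frac{CB^2}{n-j}+\frac{Cb_{(0,j]}^2}j.\tag{15}$$

*Moreover,*

$$\log N\le C\sqrt\Lambda\,\Gamma+O_P\{Y(Y+\sqrt\Lambda)\log m\}.\tag{16}$$

*Proof.* By Lemma 3, the fit of pass $n-1$ is, after relabelling, $\vartheta+h$ with $|h|\le CB/n$. Since $|g_n|\le CY\le CB$, the incumbent of pass $n$ satisfies throughout

$$U\le V_{n-1}+\ell(u_n)+|g_n||h|+X^2|h|^2\le\ell((0,n])+CB^2/n.$$

A kept node has $Q_{(j,n]}(z)+V_j\le U$. Applying (13) to both terms on the left proves (15).

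Next let $J\subseteq I$ be intervals and $s,\beta>0$. The number of labellings of $J$ with $D_J\le s$ is at most

$$K!\,\exp(\beta s)\prod_{i\in I}\{1+K\exp(-\beta\mu_i)\}.$$

By (11),

$$\sum_{i\in I}\exp(-\beta\mu_i)=\int_0^\infty\beta\exp(-\beta t)\,\#\{i\in I:\mu_i\le t\}\,dt\le C(\Lambda|I|/\beta+R_I).$$

Taking $\beta=\sqrt{\Lambda|I|/s}$ gives

$$\log\#\{z:D_J(z)\le s\}\le C\sqrt{\Lambda|I|s}+CR_I.\tag{17}$$

Fix $n$ and $j\in[t_0,n-t_0]$, and cut $(j,n]$ at the points $m_r$ that lie in $(j,n/2]$. Every ancestor of a kept node was kept, and $D$ does not increase under restriction. So on each piece $J$, the value $D_J$ is at most the right side of (15) at the left end of $J$. Using $2m_{r+1}\le m_r\le3m_{r+1}$, we bound the logarithm of the number of labellings of each piece.

- The top piece $J=(a,n]$ has $a\ge n/6$, so $D_J\le CB^2/|J|$. By (17) it contributes at most $C\sqrt\Lambda B$.
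- If there is a cut, the bottom piece has length at most $2j$ and $D_J\le CB^2/j$. It contributes at most $C\sqrt\Lambda B$.
- A middle piece $(m_{r+1},m_r]$ has $D_J\le CB^2/n+Cb^2_{(0,m_{r+1}]}/m_{r+1}$. By (17) with $I=(0,m_r]$, it contributes at most $C\sqrt\Lambda\{B\sqrt{m_r/n}+b_{(0,m_{r+1}]}+b_{(0,m_r]}\}$.

The terms $\sqrt{m_r/n}$ with $m_r\le n/2$ have a bounded sum. The level therefore holds at most $\exp\{C\sqrt\Lambda(B+\sum_rb_{(0,m_r]})\}$ kept nodes.

A level with $n-j<t_0$ or $n<2t_0$ holds at most $K^{2t_0}$ nodes. Any other level $j<t_0$ holds at most $K^{t_0}$ times as many kept nodes as level $t_0$. There are at most $m^2$ levels in all, and Lemma 2 now gives (16). ∎

### S4 Proofs of Propositions 1 and 2

*Proposition 1.* By (A1), $P\{\ell(\theta,\cdot)\le t\}\le C\sqrt t$ for all $\theta$. By (7), for a small fixed $t$, no $\theta$ gives a loss below $t$ to more than half of the units. Hence $V_m\ge cm$ with probability tending to one.

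Taking $\theta=0$, any labelling of any set of at most $\alpha m$ units costs at most $(\alpha m\sum_{i\le m}y_i^4)^{1/2}$. With probability tending to one this is at most $C\sqrt\alpha\,m$. For small $\alpha$ it is below $V_m$, and so below every incumbent. No node of depth at most $\alpha m$ is pruned. ∎

*Proposition 2, upper bound.* Take $\vartheta=\hat\theta$, so that $\ell((0,m])=V_m$ and, by (3), $S_m=0$. Condition on the sample. Exponential moments of a sum drawn without replacement are at most those with replacement (Hoeffding 1963, Theorem 4). Since $\exp(\lambda f)\le1+(\lambda+\lambda^2)f$, the uniform order is spread.

Let $s^2=P_m|g|^2$. As $1\le|x|\le X$, we have $4V_m/m\le s^2\le4X^2V_m/m$, so $c\le s^2\le C$ with probability tending to one. Now $\mathbb E|S_j|^2\le js^2$, and $S_j/(m-j)$ is a martingale. Doob's inequality gives

$$\mathbb E\max_{j\le k}|S_j|^2\le16ks^2\qquad(k\le m/2).\tag{18}$$

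Reversing the order covers $j\ge m/2$. Hence $\Gamma=O_P(\sqrt m)$, and (16) gives the bound.

*Proposition 2, lower bound.* Keep $\vartheta=\hat\theta$. Let $j_1=\lfloor m/2\rfloor$ and $j_2=j_1+\lfloor\gamma m\rfloor$, with $\gamma<\frac12$. Some coordinate of $g$ has empirical variance at least $c$, and $\max_i|g_i|=o_P(\sqrt m)$. By the central limit theorem for sampling without replacement (Hájek 1960), that coordinate of $S_{j_1}$ is asymptotically normal with variance at least $cm$. Thus $\Pr(|S_{j_1}|<2\alpha\sqrt m)\le C\alpha+o(1)$ for each $\alpha>0$.

By exchangeability, (18) also applies to the increments after $j_1$. Therefore

$$|S_j|\ge\alpha\sqrt m\qquad\text{for all }j\in[j_1,j_2],\tag{19}$$

except with probability $C\alpha+C\gamma/\alpha^2+o(1)$. Choose $\alpha$, and then $\gamma$, to make this less than $\epsilon/2$.

Put $t=(m\Lambda)^{-1/2}$. Lemma 1(a) gives $P(\mu\le t)\ge c\Lambda t$. Unconditionally, the units in $(j_1,j_2]$ are an independent sample from $P$. Apply (7) to them; it is uniform, so it covers the random set $\{\mu\le t\}$. With probability tending to one, at least $c\gamma\sqrt{m\Lambda}$ of them have $\mu\le t$. Choose among these a set $F$ of size $\lfloor c_3\sqrt{m\Lambda}\rfloor$, where $c_3=\min\{c\gamma,\alpha^2/(4X^2)\}$. Then $\sum_{i\in F}\mu_i\le\alpha^2/(4X^2)$.

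Give any subset of $F$ its second-nearest labels, and all other units their nearest labels. By (3), the resulting $z$ satisfies

$$Q_{(j,m]}(z)+V_j\le V_m+\sum_{i\in F,\ i>j}\mu_i-\frac{|S_j|^2}{4X^2m}.$$

The right side is at most $V_m$ for every $j\ge j_1$: the sum is empty for $j\ge j_2$, and (19) applies otherwise. No incumbent is below $V_m$. So the last pass keeps $2^{|F|}$ distinct nodes at level $j_1$. ∎

### S5 Proof of Proposition 3

*The pilot.* The starting fit is the exact fit of a growing sample, so it converges to $\theta^*$. The loss is locally Lipschitz with an integrable constant, so the mean loss of this fit on all $m$ units is $L^*+o_P(1)$. Alternation does not increase the loss. By Section S1, all iterates are within $o_P(1)$ of $\theta^*$, up to relabelling.

By (3), a step lowers the total loss by at least $|S_m|^2/(4X^2m)$, so the alternation stops on every data set. While $|S_m|>1$, the excess of the total loss over $V_m$ is at least $c/m$, and by (14) it is at most $C|S_m|^2(\log^3m)/m$. Each step therefore multiplies the excess by at most $1-c/\log^3m$. The excess starts below $Cm$, so with probability tending to one there are $O(\log^4m)$ steps.

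*The order is spread.* Condition on the units in a block $J$. Let it be split into $J'$ and $J''$, which hold fractions $p'$ and $p''$ of its positions. For $0\le f\le1$ and $|a'-a''|\le1$ we claim that

$$\mathbb E\exp\{a'f(J')+a''f(J'')\}\le\exp\bigl[\{p'a'+p''a''+40p'p''(a'-a'')^2\}f(J)\bigr].\tag{20}$$

For an even block, the exponent on the left is

$$\tfrac12(a'+a'')f(J)+\tfrac12(a'-a'')\sum_p\omega_p(f_i-f_{i'}).$$

The first coordinates in (4) give $\mathbb E\exp(\sum_p\omega_pc_p)\le\exp(40\sum_pc_p^2)$, and $(f_i-f_{i'})^2\le f_i+f_{i'}$. This proves (20). For an odd block, $J''$ holds one uniformly chosen unit and $p'\ge\frac23$. Then (20) follows from $\exp(sf)\le1+(s+s^2)f$ with $s=a''-a'$.

Fix $I$ and $0\le\lambda\le1/160$. Put $w_J=|I\cap J|/|J|$ and $\phi(w)=\lambda w+160\lambda^2w(1-w)$. We show by induction on the size of the block that, given its units,

$$\mathbb E\exp\{\lambda f(I\cap J)\}\le\exp\{\phi(w_J)f(J)\}.$$

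For a single position this is an equality. The two parts of a larger block are ordered independently, so we may apply the hypothesis to each, and then (20) with $a'=\phi(w_{J'})$ and $a''=\phi(w_{J''})$. We have $|a'-a''|\le2\lambda|w_{J'}-w_{J''}|$ and

$$p'a'+p''a''=\phi(w_J)-160\lambda^2p'p''(w_{J'}-w_{J''})^2.$$

So the coefficient of $f(J)$ in (20) is at most $\phi(w_J)$. Taking $J=(0,m]$ gives (8).

*The partial sums.* Take $I=(0,j]$. Telescoping over the blocks that are split gives

$$S_j=\frac jmS_m+\sum_J(w_{J'}-w_{J''})Z_J,\qquad Z_J=g(J')-p'g(J).$$

Given the earlier splits, $\mathbb E\exp(\xi^\top Z_J)\le\exp(CY^2|\xi|^2)$. This follows from (4) for an even block, and from Hoeffding's lemma for an odd one, where $Z_J$ is centred and bounded by $CY$. The weights $w_J$ are deterministic, so the sum is sub-Gaussian with variance parameter $CY^2\sum_J(w_{J'}-w_{J''})^2$.

Only blocks that contain both $j$ and $j+1$ contribute, and there are $O(\log m)$ of them. A union bound, with $|S_m|\le1$, gives $\max_j|S_j|=O_P(Y\log m)$.

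For $j=m_r$, the contributing blocks are $(0,m_k]$ and $(0,2m_{k+1}]$ with $k<r$. They have $|w_{J'}-w_{J''}|\le m_r/m_{k+1}\le2^{k+1-r}$, so $\mathbb E|S_{m_r}|\le CY$.

Hence $\Gamma=O_P(Y\log m)$, and (16) gives $\log N=O_P\{Y(Y+\sqrt\Lambda)\log m\}$. Both statements follow. ∎

### S6 Proof of Proposition 4

Exactness was shown in Section 2.4. Every pass still returns an optimal labelling, so (15) still holds. By Section S5 and Lemma 2, $B^2=O_P(\log^3m)$. The statements below hold for all passes together, with probability tending to one.

Put $n_i=\min(i,n+1-i)$. Divide $(0,n]$ into $O(\log m)$ intervals, on each of which $2^r\le n_i<2^{r+1}$ for some $r$. Such an interval has length at most $2^{r+1}$, and its ambiguous units have $\mu\le2^{-r}\log^4m$. By (11) there are at most $C\log^5m$ of them. Hence $|T_n|\le C\log^6m$.

Each line of $\theta^*$ is strictly nearest with positive probability. So there is $c_4\in(0,1)$ with $P(\zeta=k,\ \mu\ge c_4)\ge c_4$ for all $k$ and all $\vartheta$ near $\theta^*$. Apply (10), with small $\delta$, to the complements of these events. If $n>\log^4m$, it follows that the last $\lfloor\log^4m\rfloor$ positions of the pass include $l_1,\dots,l_K$ with $\zeta_{l_k}=k$ and $\mu_{l_k}\ge c_4$.

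Let $z$ be kept at level $j$, and let $i\in(j,n]\setminus T_n$. Then $n_i>(\log^4m)/\mu_i\ge\log^4m\ge t_0+1$, so (15) applies at level $i-1$:

$$D_{(i-1,n]}(z)\le\frac{CB^2}{n_i}\le\frac{CB^2}{\log^4m}\,\mu_i<\min(\mu_i,c_4).$$

A permutation $\pi$ that attains this value must have $\pi(z_i)=\zeta_i$, and also $\pi(z_{l_k})=k$ for every $k$. The latter equations determine $\pi$ and do not involve $i$. Outside $T_n$, the node therefore agrees with a single relabelling of $\zeta$. On $T_n$, the test leaves $O(|T_n|^{Kd})$ choices.

Each level thus holds $O(\log^{6Kd}m)$ kept nodes, and there are at most $m^2$ levels. The pilot and the lists of allowed labellings cost $m$ times a power of $\log m$. Forming the sets $T_n$ costs $O(m^2)$, and the order costs $\sum_k2^kO\{(m/2^k)^2\}=O(m^2)$. ∎

### S7 Proof of Proposition 5

Assumption (A1) is immediate. In this proof the constants depend neither on $\sigma$ nor on the error density. We use (5) only in the form $\Pr(|x^\top v|\le t|v|)\le Ct$, which involves the covariates alone.

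Let $L_0$ be the risk without noise. Minkowski's inequality gives $|\sqrt L-\sqrt{L_0}|\le C\sigma$. By (5) and a union bound over the fitted lines,

$$L_0(\theta)\ge c\max_j\min_k|\theta_k-\theta^0_j|^2.$$

The true lines are distinct. So, for small $\sigma$, every $\theta$ with $L(\theta)\le L(\theta^0)$ lies within $C_5\sigma$ of a relabelling of $\theta^0$. It suffices to prove that $L$ is strongly convex on the ball of radius $2C_5\sigma$ about $\theta^0$.

Let $\vartheta$ and $\vartheta+h$ lie in this ball. Then

$$L(\vartheta+h)-L(\vartheta)-(Pg)^\top h=Pq_h-P\kappa_h^0.$$

As $\sigma\to0$, the probability that $\zeta$ differs from the true label tends to zero uniformly. Since $\mathbb E\,xx^\top$ is positive definite, $Pq_h\ge c|h|^2$.

Put $\tau=2X|h|\le C\sigma$, and use $a,b$ as in Lemma 1. Term $k$ of $\kappa_h^0$ is positive only if $\min(|a|,|b|)\le\tau$. The numbers $|a|,|b|$ are $|r_k|\pm|r_\zeta|$, and $|r_\zeta|\le C\sigma(1+|e|)$. So in that case both are at most $C\sigma(1+|e|)$, and the term is at most $C\tau\sigma(1+|e|)$. Summing over pairs of lines,

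$$P\kappa_h^0\le C\tau\sigma\sum_{k\ne l}\mathbb E\Bigl[(1+|e|)\bigl(1\{|a|\le\tau\}+1\{|b|\le\tau,\ |a|\le C\sigma(1+|e|)\}\bigr)\Bigr].$$

The first indicator contributes at most $C\tau$ to the expectation, by (5). For the second, condition on $x$ and the true label. The error is confined to a set of length at most $C\tau/\sigma$, on which $(1+|e|)\exp(-e^2/2)\le C\exp\{-|a|/(C\sigma)\}$. By (5), $\mathbb E\exp\{-|a|/(C\sigma)\}\le C\sigma$, so the contribution is again at most $C\tau$.

Hence $P\kappa^0_h\le C\sigma|h|^2$, and strong convexity follows for small $\sigma$. ∎
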